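\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{Equilibria and Projected Solutions of Monotone Games from Preferences Alone in Quasi-polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The variational reformulation of a game with non-ordered preferences uses the unit normal to each player's preferred set. This normalization destroys monotonicity, so the standard convergence rates for variational inequalities do not apply. We show that unit normals suffice nevertheless, provided the preferences are represented to first order by an unknown monotone Lipschitz operator. For fixed compact convex constraint sets, we give an uncoupled method whose relative equilibrium gap, averaged over the players, is at most $\varepsilon$ after $\exp(O(\log^2(1/\varepsilon)))$ rounds. This bound depends neither on the dimension nor on the number $N$ of players. Under a quadratic smoothness condition, pairwise comparisons can replace the normals. If the operator is strongly monotone with condition number at most $\kappa$, then each bit of accuracy costs $\exp(O(\log^2(2N\kappa)))$ rounds. In that case we also compute the projected solution of a generalized Nash game whose non-self constraint map is bounded and satisfies a contraction condition.
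\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), a model that goes back to Arrow and Debreu \cite{debreu}, the choices of the rivals affect both what a player wants and what the player may do. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ controls $x_i\in\R^{n_i}$, and profiles are written $x=(x_{-i},x_i)\in\R^n$. Shafer and Sonnenschein \cite{shafer} replaced objective functions by preference maps $P_i:\R^n\rightrightarrows\R^{n_i}$. The set $P_i(x)$ contains the strategies that player $i$ strictly prefers to $x_i$ when the rivals play $x_{-i}$, and neither completeness nor transitivity is required. For fixed constraint sets $C_i$, an equilibrium of $NEP(C_i,P_i)_{i\in\Lambda}$ is a profile $x$ with
\[
x_i\in C_i\quad\text{and}\quad P_i(x)\cap C_i=\emptyset\qquad(i\in\Lambda).
\]

Now let $X=\prod_iX_i$ be a product of choice sets and let $K_i:X\rightrightarrows\R^{n_i}$ be constraint maps whose values may leave $X_i$. A point $\tilde x\in X$ is a \emph{projected solution} of $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ if it is a nearest point of $X$ to some equilibrium of $NEP(K_i(\tilde x),P_i)_{i\in\Lambda}$. This notion is due to Aussel, Sultana and Vetrivel \cite{aussel}. Sultana and Valecha \cite{source} extended it to non-ordered preferences. They proved existence through a quasi-variational inequality whose operator $T$ is built from the unit normals to the sets $P_i(x)$. Related reformulations appear in \cite{bueno,sv}.

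One would like such a reformulation to yield a method for finding the solution. The natural class to consider is that of monotone games, originating with Rosen \cite{rosen}. These can be solved at polynomial rates from payoff gradients \cite{nemirovski}, and there are also methods based on payoff values \cite{tatarenko,dfr}. Both kinds of information are numerical. The operator $T$ tells us in which direction each player wants to move, but not how much the move matters compared with another player's move, or with the same player's move at another profile. It need not be monotone even when the game is. It can also violate the Minty condition used in the recent algorithms of \cite{afsz,sfj} (see Remark \ref{examples}).

Several partial answers are known. A single decision maker with an ordered preference can optimize by comparisons \cite{zhangli,scheinberg}. Best-response dynamics use only ordinal information, and their convergence has been proved under additional structural conditions \cite{parise,cbr}. For an unconstrained monotone game with pseudo-gradient $F$, the function $\sum_i\norm{F_i(x)}$ does not increase along the flow $\dot x\in-T(x)$, by a calculation familiar from sliding-mode control \cite{utkin}. That calculation gives no iteration bound, because the error caused by chattering in discrete time can exceed the decrease. We know of no earlier polynomial or quasi-polynomial bound for general monotone games with many players that uses preferences only.

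This article proves a quasi-polynomial bound. We assume that the preferences have a first-order representation by a monotone Lipschitz operator that nobody needs to know. This covers concave games with monotone Lipschitz pseudo-gradient, after arbitrary strictly increasing transformations of the payoffs. It also covers preferences that have cycles. Our results are as follows.
\begin{itemize}
\item[(i)] On compact convex constraint sets, an uncoupled method reaches relative gap $\varepsilon$, averaged over the players, after $\exp(O(\log^2(1/\varepsilon)))$ evaluations of $T$ (Theorem \ref{main}). The bound is independent of $n$ and $N$.
\item[(ii)] Under a quadratic smoothness condition, player $i$ can replace each evaluation by $O(n_i\log(n_i/\varepsilon))$ pairwise comparisons (Theorem \ref{compare}).
\item[(iii)] If the representation is strongly monotone with condition number at most $\kappa$, then each halving of the error bound takes $\exp(O(\log^2(2N\kappa)))$ evaluations (Theorem \ref{strong}). This yields the projected solution of $\Gamma$ when the constraint map is bounded and satisfies the contraction condition of Nesterov and Scrimali \cite{ns} (Theorem \ref{projected}).
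\end{itemize}

In the method, each player takes a small step of fixed maximal length from an average of all his earlier choices, with weights decaying like $k^{-1-\alpha}$. The step controls the difference between the present choice and the average of the past. Monotonicity gives an inequality that also involves the corresponding average of the future. For these weights, the second difference is a positive multiple of the first, plus essentially $\alpha$ times its discrete Hilbert transform. That transform has norm $O(p)$ on $\ell^p$. Hence $\alpha$ of order $1/\log(1/\varepsilon)$ makes it harmless, however the unknown intensities of preference are distributed over players and rounds.

The tools come from elsewhere. The weights are the Gr\"unwald--Letnikov weights of fractional calculus \cite{lubich}. Testing a monotone map against a convolution in time is the multiplier idea of Zames and Falb \cite{zames}. Choosing $p$ logarithmically is the extrapolation device of Yano \cite{yano}.

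\section{Preliminaries}
Vectors carry the Euclidean norm. For $A\subseteq\R^d$ and $x\in\R^d$, let
\[
N_A(x)=\{\nu\,|\,\ip{\nu}{y-x}\le0\text{ for all }y\in A\},
\]
so that $N_\emptyset(x)=\R^d$. The projection onto a non-empty closed convex set $A$ is denoted by $Pr_A$. The operator of \cite{source} is $T(x)=\prod_iT_i(x)$, where
\[
T_i(x)=co\,\{g\in N_{P_i(x)}(x_i)\,|\,\norm g=1\}.
\]

Let $C=\prod_iC_i$ be convex and let $F=(F_i)_{i\in\Lambda}:\R^n\to\R^n$. A point $x\in C$ solves $VI(F,C)$ if $\ip{F(x)}{y-x}\ge0$ for all $y\in C$. We call $F$ \emph{$\mu$-strongly monotone} on $C$, where $\mu>0$, if
\[
\ip{F(x)-F(y)}{x-y}\ge\mu\norm{x-y}^2\qquad(x,y\in C),
\]
and \emph{monotone} if this holds with $\mu=0$. When $C$ is compact we put
\[
\Gap(x)=\frac1N\max_{y\in C}\ip{F(x)}{x-y}=\frac1N\sum_{i\in\Lambda}\max_{y_i\in C_i}\ip{F_i(x)}{x_i-y_i}.
\]

We say that $F$ is a \emph{first-order representation} of $(P_i)_{i\in\Lambda}$ if, for all $x\in\R^n$, $i\in\Lambda$ and $d\in\R^{n_i}$:
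\begin{itemize}
\item[(F1)] $\ip{F_i(x)}{d}\ge0$ implies $x_i+d\notin P_i(x)$;
\item[(F2)] $\ip{F_i(x)}{d}<0$ implies $x_i+\tau d\in P_i(x)$ for all sufficiently small $\tau>0$.
\end{itemize}

\begin{lemma}\label{rep}
Suppose $F$ is a first-order representation of $(P_i)_{i\in\Lambda}$. Then:
\begin{itemize}
\item[(a)] $T_i(x)\ne\emptyset$, and $F_i(x)=\norm{F_i(x)}\,g$ for every $g\in T_i(x)$;
\item[(b)] for convex sets $C_i$, the equilibria of $NEP(C_i,P_i)_{i\in\Lambda}$ are exactly the solutions of $VI(F,C)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $F_i(x)=0$, then $P_i(x)$ is empty and $T_i(x)$ is the unit ball. Otherwise the positive multiples of the vectors in $P_i(x)-x_i$ form the half-space $\{d\,|\,\ip{F_i(x)}d<0\}$, whose polar is $\R_+F_i(x)$. This proves (a). For $x\in C$, conditions (F1) and (F2) show that $P_i(x)$ meets $C_i$ exactly when $\ip{F_i(x)}{y_i-x_i}<0$ for some $y_i\in C_i$. This proves (b).
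\end{proof}

\begin{remark}\label{examples}
(a) Suppose $P_i(x)=\{y_i\,|\,u_i(x_{-i},y_i)>u_i(x)\}$, where $u_i$ is differentiable and concave in $x_i$. Then $F_i=-\nabla_{x_i}u_i$ is a first-order representation, and $\Gap(x)$ bounds the players' average gain from their best deviations. The preferences do not change if $u_i$ is composed with a strictly increasing function, even one depending on $x_{-i}$.

(b) Every $F$ is a first-order representation of the preferences
\[
P_i(x)=\{x_i+d\,|\,\ip{F_i(x)}d+\tfrac12\norm d^2<0\}.
\]
Take one player in $\R^2$ and $F(x)=(x_2,-x_1)$, which is monotone. The vertices of a regular hexagon inscribed in the unit circle form a preference cycle, so there is no utility function.

(c) With two scalar players and $C=[-1,1]^2$, the same $F$ describes a zero-sum game with unique equilibrium $0$. At $x=(\frac12,1)$ we have $T(x)=\{(1,-1)\}$ and $\ip{(1,-1)}{x-0}<0$. Thus the equilibrium is not a Minty solution for $T$.
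\end{remark}

\subsection{Tools Required for the Convergence Analysis}
Fix $p\ge2$ and define
\begin{equation}\label{weights}
\alpha=\frac1{8p},\qquad W_0=1,\qquad W_t=\prod_{k=1}^t\Big(1-\frac\alpha k\Big),\qquad w_t=W_{t-1}-W_t\quad(t\ge1).
\end{equation}
Since $W_t\le(t+1)^{-\alpha}$, the numbers $w_k$ are positive with sum $1$, and
\begin{equation}\label{tails}
\sum_{k>t}w_k=W_t,\qquad\sum_{t=0}^{m-1}W_t\le2m^{1-\alpha}.
\end{equation}
The binomial series gives $1-\sum_{k\ge1}w_k\zeta^k=(1-\zeta)^\alpha$ for $|\zeta|\le1$. For a sequence $r=(r^t)_{t\in\mathbb Z}$ of vectors we write $\norm r_p=(\sum_t\norm{r^t}^p)^{1/p}$.

We use the following sharp form of a theorem of M.~Riesz.

\begin{theorem}[\cite{bk}]\label{riesz}
For $2\le p<\infty$, the operator $r\mapsto\big(\sum_{k\ne0}r^{t-k}/k\big)_{t\in\mathbb Z}$ has norm $\pi\cot\frac{\pi}{2p}\le2p$ on real $\ell^p(\mathbb Z)$.
\end{theorem}

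The same bound holds for sequences in $\R^d$. To see this, apply the theorem to $(\ip\gamma{r^t})_t$ for a standard Gaussian vector $\gamma$, and take expectations of $p$-th powers.

The next lemma expresses the average of the future in terms of the steps taken from the average of the past.

\begin{lemma}\label{future}
Let $\eta>0$, and let $(x^t)_{t\in\mathbb Z}$ be a bounded sequence in $\R^d$ that is constant for $t<0$. Suppose that
\[
\sum_{k\ge1}w_kx^{t-k}-x^t=\eta r^t\qquad(t\in\mathbb Z),
\]
where $r$ is finitely supported. Put $h=\sin(\pi\alpha)/(\pi\alpha)>0.9$. Then
\[
\sum_{k\ge1}w_kx^{t+k}-x^t=\eta(hr^t+q^t)\qquad(t\in\mathbb Z),
\]
where $\norm{hr+q}_2=\norm r_2$ and $\norm q_p\le\frac5{16}\norm r_p$.
\end{lemma}
\begin{proof}
After a translation, $x^t=0$ for $t<0$. The power series $\hat x(\zeta)=\sum_tx^t\zeta^t$ and the polynomial $\hat r(\zeta)=\sum_tr^t\zeta^t$ satisfy $\hat x=-\eta(1-\zeta)^{-\alpha}\hat r$ in the unit disc. Since $\alpha<\frac12$, the sequence $x$ is square summable.

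The Fourier transform of $(\sum_kw_kx^{t+k}-x^t)_t$ at $\theta\in(0,2\pi)$ is therefore
\[
-(1-e^{-\mathrm i\theta})^\alpha\hat x(e^{\mathrm i\theta})
=\eta\,\frac{(1-e^{-\mathrm i\theta})^\alpha}{(1-e^{\mathrm i\theta})^\alpha}\,\hat r(e^{\mathrm i\theta})
=\eta\,e^{-\mathrm i\alpha(\theta-\pi)}\,\hat r(e^{\mathrm i\theta}).
\]
The multiplier has modulus one, which gives the $\ell^2$ identity. Its Fourier coefficients are
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\alpha(\theta-\pi)}e^{-\mathrm ik\theta}\,d\theta=\frac{\sin\pi\alpha}{\pi(k+\alpha)}.
\]
The coefficient with $k=0$ is $h$, so
\[
q^t=\frac{\sin\pi\alpha}{\pi}\sum_{k\ne0}\frac{r^{t-k}}{k+\alpha}.
\]
As $\alpha\le\frac1{16}$, we have $\sum_{k\ne0}|\frac1{k+\alpha}-\frac1k|=\sum_{k\ge1}\frac{2\alpha}{k^2-\alpha^2}\le1$. Theorem \ref{riesz} and Young's inequality now give $\norm q_p\le\alpha(2p+1)\norm r_p\le\frac5{16}\norm r_p$.
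\end{proof}

\section{Computation of Equilibria from Preferences}
Throughout this section, each $C_i$ is non-empty, compact and convex, with diameter at most $R>0$.

\begin{algorithm}\label{alg}
Choose $a\in C$, $p\ge2$, $\eta>0$ and a number of rounds $m$. Define the weights by \eqref{weights}. In round $t=0,\dots,m-1$, each player $i$ does the following.
\begin{enumerate}
\item Announce $z_i^t=W_ta_i+\sum_{k=1}^tw_kx_i^{t-k}$.
\item Take any $g_i^t\in T_i(z^t)$.
\item Choose any minimizer $x_i^t$ of $\ip{g_i^t}{\cdot}$ on $\{y\in C_i\,|\,\norm{y-z_i^t}\le\eta\}$.
\end{enumerate}
The output is $\bar x=\frac1m\sum_{t=0}^{m-1}x^t$.
\end{algorithm}

All the points $z^t$ and $x^t$ lie in $C$. The method is uncoupled, in the sense that no player uses another player's preferences or constraints. We write
\[
r_i^t=(z_i^t-x_i^t)/\eta,\qquad\text{so that}\qquad\norm{r_i^t}\le1.
\]

Our results all follow from the next estimate. It allows arbitrary vectors in Step 2, so that it also applies to approximate normals.

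\begin{lemma}\label{key}
Suppose $F$ is monotone on $C$. Run Algorithm \ref{alg} with arbitrary vectors $g_i^t$, and let $f_i^t$ be a non-negative multiple of $g_i^t$. Suppose $B>0$ and $E\ge0$ satisfy, for all $i\in\Lambda$ and $0\le t<m$:
\begin{itemize}
\item[(a)] $\ip{f_i^t}{r_i^t}\le B$;
\item[(b)] $\norm{F(x^t)-f^t}\le E\sqrt N$.
\end{itemize}
Then
\[
\frac1m\sum_{t=0}^{m-1}\Gap(x^t)\le R\left(E+\max\Big\{e^{-p}B,\ 2E+\frac{4(B+E)R}{\eta\,m^\alpha}\Big\}\right).
\]
\end{lemma}
\begin{proof}
Sums over $t$ run from $0$ to $m-1$.

\emph{Step 1: multipliers.} The point $x_i^t$ minimizes $\ip{f_i^t}\cdot$ on the intersection of $C_i$ with a ball centred at a point of $C_i$. By the sum rule for normal cones \cite[Theorem 23.8]{rockafellar}, there are $\nu_i^t\in N_{C_i}(x_i^t)$ and $\lambda_i^t\ge0$ such that
\begin{equation}\label{kkt}
f_i^t+\nu_i^t=\lambda_i^tr_i^t,\qquad\lambda_i^t(1-\norm{r_i^t})=0.
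\end{equation}
Since $z_i^t\in C_i$, we have $\ip{\nu_i^t}{r_i^t}\le0$. Hence $\lambda_i^t\le\ip{f_i^t}{r_i^t}\le B$. Put
\[
v^t=F(x^t)+\nu^t,\qquad\xi^t=F(x^t)-f^t,\qquad\bar\lambda=\frac1{Nm}\sum_{i,t}\lambda_i^t.
\]
Then $v_i^t=\lambda_i^tr_i^t+\xi_i^t$, and $\sum_i\norm{\xi_i^t}\le NE$ by (b). For $y_i\in C_i$ we have
\[
\ip{F_i(x^t)}{x_i^t-y_i}\le\ip{v_i^t}{x_i^t-y_i}\le R\norm{v_i^t}.
\]
Consequently,
\begin{equation}\label{gaplambda}
\frac1m\sum_t\Gap(x^t)\le R(\bar\lambda+E).
\end{equation}
If $\bar\lambda\le e^{-p}B$, the lemma follows. From now on assume $\bar\lambda>e^{-p}B$.

\emph{Step 2: monotonicity.} Extend the sequence by $x^s=a$ for $s<0$, and recursively by $x^s=\sum_{k\ge1}w_kx^{s-k}$ for $s\ge m$. Set $r^s=0$ for these indices. The extended sequence stays in $C$. Lemma \ref{future}, applied to each player, gives
\[
\sum_{s\in\mathbb Z,\ s\ne t}w_{|t-s|}(x^s-x^t)=\eta\big((1+h)r^t+q^t\big).
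\]
Let $b^t$ be the part of the left side coming from $s<0$ and $s\ge m$. By \eqref{tails}, $\norm{b_i^t}\le R(W_t+W_{m-1-t})$. The operator $F+N_C$ is monotone on $C$, so
\[
\sum_t\ip{v^t}{\eta((1+h)r^t+q^t)-b^t}=-\sum_{0\le s<t<m}w_{t-s}\ip{v^t-v^s}{x^t-x^s}\le0.
\]
Using $\sum_i\norm{v_i^t}\le N(B+E)$ and \eqref{tails}, we obtain
\begin{equation}\label{upper}
\frac1{Nm}\sum_t\ip{v^t}{(1+h)r^t+q^t}\le\frac{4(B+E)R}{\eta\,m^\alpha}.
\end{equation}

\emph{Step 3: a lower bound for the same sum.} Substitute $v_i^t=\lambda_i^tr_i^t+\xi_i^t$ into the left side of \eqref{upper}. By Lemma \ref{future},
\[
\norm{(1+h)r+q}_2\le2\norm r_2\le2\sqrt{Nm}.
\]
By (b) and the Cauchy--Schwarz inequality, the terms containing $\xi$ thus contribute at least $-2E$. By \eqref{kkt}, the other terms contribute at least
\[
(1+h)\bar\lambda-\frac1{Nm}\sum_{i,t}\lambda_i^t\norm{q_i^t}.
\]
Lemma \ref{future} also gives $\sum_{i,t}\norm{q_i^t}^p\le(\frac5{16})^pNm$. By H\"older's inequality and $0\le\lambda_i^t\le B$,
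\begin{align*}
\frac1{Nm}\sum_{i,t}\lambda_i^t\norm{q_i^t}
&\le\frac5{16}\Big(\frac1{Nm}\sum_{i,t}(\lambda_i^t)^{\frac p{p-1}}\Big)^{\frac{p-1}p}\\
&\le\frac5{16}\Big(\frac B{\bar\lambda}\Big)^{1/p}\bar\lambda
\ \le\ \frac{5e}{16}\,\bar\lambda\ \le\ h\bar\lambda.
\end{align*}
The left side of \eqref{upper} is therefore at least $\bar\lambda-2E$. Together with \eqref{gaplambda}, this proves the lemma.
\end{proof}

For $0<\varepsilon\le\frac14$ we use the parameters
\begin{equation}\label{param}
p=\ln\frac2\varepsilon,\qquad\eta=\frac{\varepsilon R}{12},\qquad m\ge\Big(\frac{112}{\varepsilon^2}\Big)^{8\ln(2/\varepsilon)}.
\end{equation}
They do not depend on $F$, $N$ or $n$.

\begin{theorem}\label{main}
Assume that:
\begin{itemize}
\item[(a)] each $C_i$ is non-empty, compact and convex, with diameter at most $R$;
\item[(b)] $(P_i)_{i\in\Lambda}$ has a first-order representation $F$ that is monotone and $L$-Lipschitz on $C$;
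\item[(c)] $M>0$ satisfies $LR\le M$ and $\norm{F_i(x)}\le M$ for all $i\in\Lambda$ and $x\in C$.
\end{itemize}
Then every run of Algorithm \ref{alg} with the parameters \eqref{param} satisfies
\[
\frac1m\sum_{t=0}^{m-1}\Gap(x^t)\le\varepsilon MR\qquad\text{and}\qquad\Gap(\bar x)\le2\sqrt\varepsilon\,MR.
\]
The same bounds hold if Step 2 uses any vectors $g_i^t$ with
\begin{equation}\label{inexact}
\operatorname{dist}\big(F_i(z^t),\R_+g_i^t\big)\le\varepsilon M/12.
\end{equation}
\end{theorem}
\begin{proof}
Exact normals satisfy \eqref{inexact} by Lemma \ref{rep}, so we assume only \eqref{inexact}. Let $f_i^t$ be the projection of $F_i(z^t)$ onto $\R_+g_i^t$. Then $\norm{f_i^t}\le M$ and
\[
\norm{F(x^t)-f^t}\le L\eta\sqrt N+\frac{\varepsilon M}{12}\sqrt N\le\frac{\varepsilon M}6\sqrt N.
\]
Apply Lemma \ref{key} with $B=M$ and $E=\varepsilon M/6$. Since $m^\alpha\ge112/\varepsilon^2$,
\[
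e^{-p}B=\frac{\varepsilon M}2,\qquad\frac{4(B+E)R}{\eta\,m^\alpha}\le\frac{56M}{\varepsilon\,m^\alpha}\le\frac{\varepsilon M}2.
\]
This gives the first bound. By monotonicity it implies
\begin{equation}\label{minty}
\ip{F(y)}{\bar x-y}\le\frac1m\sum_t\ip{F(x^t)}{x^t-y}\le N\varepsilon MR\qquad(y\in C).
\end{equation}
Given $y'\in C$, take $y=\bar x+\sqrt\varepsilon\,(y'-\bar x)$ in \eqref{minty}. As $\norm{y'-\bar x}^2\le NR^2$, we get
\[
\ip{F(\bar x)}{\bar x-y'}\le\ip{F(y)}{\bar x-y'}+L\sqrt\varepsilon\,NR^2\le2N\sqrt\varepsilon\,MR.\qedhere
\]
\end{proof}

\begin{remark}
Replacing $\varepsilon$ by $(\varepsilon/2)^2$ gives $\Gap(\bar x)\le\varepsilon MR$ after $\exp(O(\log^2(1/\varepsilon)))$ rounds. Replacing it by $(\varepsilon/(2N))^2$ makes the gap of \emph{every} player at $\bar x$ at most $\varepsilon MR$, after $\exp(O(\log^2(N/\varepsilon)))$ rounds. With exact normals the run does not refer to $F$, so the bounds hold simultaneously for all representations satisfying (b), each with its own $M$.
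\end{remark}

\subsection{Replacing Normals by Pairwise Comparisons}
A \emph{comparison} is a question of the form ``is $y_i\in P_i(z)$?''. It is known that a gradient direction can be recovered by a tournament among the coordinates followed by bisection \cite{zhangli}. We give the argument in the form needed here. It compares $z_i$ with nearby strategies, which may lie outside $C_i$.

\begin{theorem}\label{compare}
Assume (a)--(c) of Theorem \ref{main}, and also:
\begin{itemize}
\item[(d)] $x_i+d\in P_i(x)$ whenever $x\in C$ and $\ip{F_i(x)}d+\frac L2\norm d^2<0$.
\end{itemize}
Then player $i$ can find a vector satisfying \eqref{inexact} with at most
\[
n_i\big(2+\lceil\log_2(24\sqrt{n_i}/\varepsilon)\rceil\big)
\]
comparisons, without knowing $L$ or $M$. Hence the conclusions of Theorem \ref{main} can be reached by comparisons alone.
\end{theorem}
\begin{proof}
Write $c=F_i(z^t)$, with coordinates $c_j$ in the standard basis $(e_j)$. Put
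\[
\tau=\frac{\varepsilon R}{48\sqrt{n_i}},\qquad\omega=L\tau,\qquad b=\lceil\log_2(24\sqrt{n_i}/\varepsilon)\rceil.
\]
To \emph{test} a vector $d$ with $\norm d^2\le2$, ask whether $z_i^t+\tau d\in P_i(z^t)$. A positive answer gives $\ip cd<0$ by (F1). A negative answer gives $\ip cd\ge-\omega$ by (d).

First test each $e_j$, and reverse that basis vector if the answer is positive. In the new basis, $c_j\ge-\omega$ for every $j$.

Next start with $k=1$. For $j=2,\dots,n_i$, test $e_k-e_j$ and replace $k$ by $j$ if the answer is positive. The value $c_k$ never decreases, so the final index satisfies $c_j\le c_k+\omega$ for every $j$.

For $j\ne k$, the inequalities
\[
sc_k-\omega\le c_j\le s'c_k+\omega
\]
now hold with $[s,s']=[0,1]$. Test $e_j-\frac{s+s'}2e_k$. Keep the left half of the interval after a positive answer and the right half otherwise. The inequalities are preserved. After $b$ bisections put $g_j=s$, and put $g_k=1$. Then $|c_j-g_jc_k|\le2^{-b}M+\omega$ for all $j$. Since $c_k\ge-\omega$,
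\[
\norm{c-\max\{c_k,0\}\,g}\le\sqrt{n_i}\,(2^{-b}M+2\omega)\le\varepsilon M/12.\qedhere
\]
\end{proof}

Hypothesis (d) holds for the utility games of Remark \ref{examples}(a) whenever $F$ is $L$-Lipschitz on $\R^n$.

\section{Computation of Projected Solutions for GNEP}
We first show that under strong monotonicity the dependence on the accuracy becomes logarithmic. The constraint sets may be unbounded, and $F$ need not vanish at the equilibrium. For $\kappa\ge1$ put
\begin{equation}\label{param2}
\delta=\frac1{64N\kappa},\qquad p=3\ln\frac1\delta,\qquad m_*=\big\lceil\exp\big(96\ln^2(64N\kappa)\big)\big\rceil.
\end{equation}
A \emph{stage} with input $(a,\rho)$ runs Algorithm \ref{alg} from $a$ for $m_*$ rounds, with this $p$ and with $\eta=2\delta\rho$, on the sets
\[
C_i'=\{y\in C_i\,|\,\norm{y-a_i}\le\rho\}.
\]
Its output is $(\bar x,\rho/2)$.

\begin{theorem}\label{strong}
Assume that:
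\begin{itemize}
\item[(a)] each $C_i$ is non-empty, closed and convex;
\item[(b)] $(P_i)_{i\in\Lambda}$ has a first-order representation $F$ that is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz on $C$.
\end{itemize}
Let $x^*$ be the unique equilibrium, and define
\[
\Phi(x)=\ip{F(x^*)}{x-x^*}+\mu\norm{x-x^*}^2.
\]
If $a\in C$ and $\rho>0$ satisfy $\Phi(a)\le\mu\rho^2$, then $k$ successive stages started from $(a,\rho)$ produce a point of $C$ within distance $2^{-k}\rho$ of $x^*$.
\end{theorem}
\begin{proof}
The equilibrium exists and is unique by Lemma \ref{rep} and \cite[Theorem 2.3.3]{fp}. The function $\Phi$ is convex, and
\begin{equation}\label{phi}
\mu\norm{x-x^*}^2\le\Phi(x)\le\ip{F(x)}{x-x^*}\qquad(x\in C).
\end{equation}
It therefore suffices to show that one stage gives $\Phi(\bar x)\le\mu\rho^2/4$.

Put $L=\kappa\mu$, $R=2\rho$ and $H=LR\sqrt N$, so that $\eta=\delta R$. By \eqref{phi}, $x^*$ lies in $C'=\prod_iC_i'$. Hence $\norm{F(z)-F(x^*)}\le H$ for $z\in C'$. The affine function $\varphi_i(y)=\ip{F_i(x^*)}{y-x_i^*}$ is non-negative on $C_i$, and $\varphi_i(a_i)\le\Phi(a)\le2HR$.

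We claim that $\varphi_i(z_i^t)$ and $\varphi_i(x_i^t)$ are at most $2HR$ in every round. If this holds in the earlier rounds, then it holds for $z_i^t$ by averaging. The point $y=z_i^t+\delta(x_i^*-z_i^t)$ is admissible in Step 3, so $\ip{F_i(z^t)}{x_i^t-y}\le0$. Since $\norm{x_i^t-y}\le2\eta$,
\[
\varphi_i(x_i^t)\le\varphi_i(y)+2\eta H\le(1-\delta)2HR+2\delta HR=2HR.
\]
This proves the claim. It follows that
\[
\ip{F_i(z^t)}{r_i^t}\le\frac{\varphi_i(z_i^t)-\varphi_i(x_i^t)}\eta+H\le\frac{3H}\delta.
\]

Apply Lemma \ref{key} on $C'$ with $f^t=F(z^t)$, $E=L\delta R$ and $B=3H/\delta=3\sqrt N\,E/\delta^2$. By \eqref{param2}, $e^{-p}=\delta^3$ and $m_*^\alpha\ge\delta^{-4}$. Thus
\[
e^{-p}B=3\sqrt N\,\delta E\le E,\qquad\frac{4(B+E)R}{\eta\,m_*^\alpha}\le16\sqrt N\,\delta E\le E.
\]
The average gap relative to $C'$ is therefore at most $4RE$. Using \eqref{phi} and $x^*\in C'$, we conclude that
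\[
\Phi(\bar x)\le\frac1{m_*}\sum_t\ip{F(x^t)}{x^t-x^*}\le4NRE=\frac{\mu R^2}{16}=\frac{\mu\rho^2}4.\qedhere
\]
\end{proof}

We now allow a non-self constraint map $K=\prod_iK_i$. Hypothesis (c) below and the resulting estimate \eqref{contraction} are due to Nesterov and Scrimali \cite{ns}. The hypothesis holds, for example, when $K(x)$ is a fixed product of closed convex sets translated by an $\ell$-Lipschitz function of $x$.

\begin{theorem}\label{projected}
Assume that:
\begin{itemize}
\item[(a)] each $X_i$ is non-empty, closed and convex;
\item[(b)] each $K_i:X\rightrightarrows\R^{n_i}$ has non-empty closed convex values, and $K(X)$ is bounded;
\item[(c)] $\norm{Pr_{K(x)}(u)-Pr_{K(x')}(u)}\le\ell\norm{x-x'}$ for all $x,x'\in X$ and $u\in\R^n$;
\item[(d)] $(P_i)_{i\in\Lambda}$ has a first-order representation $F$ that is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz on $\R^n$, and $\beta=\ell\kappa<1$.
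\end{itemize}
Then $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ has a unique projected solution $\tilde x$.

Moreover, let $\rho\ge\operatorname{diam}K(X)$ satisfy $\ip{F(y)}{y-y'}\le\mu\rho^2$ for all $y,y'\in K(X)$, and let $0<\varepsilon\le\rho$. Given $\kappa$, $\ell$ and $\rho$, a point of $X$ within distance $\varepsilon$ of $\tilde x$ can be found with at most
\[
m_*\left\lceil\frac{\ln(2\rho/\varepsilon)}{1-\beta}\right\rceil\left\lceil\log_2\frac{2\rho}{(1-\beta)\varepsilon}\right\rceil
\]
evaluations of $T$ and no other access to the preferences.
\end{theorem}
\begin{proof}
Let $S(x)$ be the unique equilibrium of $NEP(K_i(x),P_i)_{i\in\Lambda}$. We first check that
\begin{equation}\label{contraction}
\norm{S(x)-S(x')}\le\beta\norm{x-x'}.
\end{equation}
Write $y=S(x)$, $y'=S(x')$ and $d=\ell\norm{x-x'}$. For $s>0$ we have $y=Pr_{K(x)}(y-sF(y))$. By (c), the point $u=Pr_{K(x')}(y-sF(y))$ satisfies $\norm{u-y}\le d$. The projection inequality gives
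\[
s\ip{F(y)}{u-y'}\le\ip{y-u}{u-y'}\le d\,(d+\norm{y-y'}).
\]
Also $\ip{F(y')}{u-y'}\ge0$. Therefore
\[
\mu\norm{y-y'}^2\le\ip{F(y)-F(y')}{y-u}+\frac{d\,(d+\norm{y-y'})}s.
\]
The first term on the right is at most $\kappa\mu d\norm{y-y'}$. Letting $s\to\infty$ proves \eqref{contraction}.

The projected solutions are exactly the fixed points of $Pr_X\circ S$. This map is a contraction of $X$, so it has a unique fixed point $\tilde x$.

Let $x^{(0)}$ be the projection onto $X$ of any point of $K(X)$. Then $\norm{x^{(0)}-\tilde x}\le\rho$. Given $x^{(j)}$, apply Theorem \ref{strong} with $C=K(x^{(j)})$, starting from any point of that set. By \eqref{phi}, the radius $\rho$ is admissible. After $\lceil\log_2\frac{2\rho}{(1-\beta)\varepsilon}\rceil$ stages we have a point $y^{(j)}$ within $(1-\beta)\varepsilon/2$ of $S(x^{(j)})$. Put $x^{(j+1)}=Pr_X(y^{(j)})$. Then
\[
\norm{x^{(j+1)}-\tilde x}\le\beta\norm{x^{(j)}-\tilde x}+(1-\beta)\varepsilon/2.
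\]
Hence $\norm{x^{(j)}-\tilde x}\le\beta^j\rho+\varepsilon/2$, which is at most $\varepsilon$ once $j\ge\ln(2\rho/\varepsilon)/(1-\beta)$.
\end{proof}

\begin{remark}
Our bounds count evaluations of the preferences. Each round also requires every player to minimize a linear function over the intersection of his constraint set with a ball. The constants have not been optimized. We do not know whether a polynomial number of evaluations of $T$ suffices under the hypotheses of Theorem \ref{main}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{afsz} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
\bibitem{debreu} K. J. Arrow, G. Debreu, Existence of an equilibrium for a competitive economy, Econometrica 22 (1954) 265--290.
\bibitem{aussel} D. Aussel, A. Sultana, V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, J. Optim. Theory Appl. 170 (2016) 818--837.
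\bibitem{bk} R. Ba\~nuelos, M. Kwa\'snicki, On the $\ell^p$-norm of the discrete Hilbert transform, Duke Math. J. 168 (2019) 471--504.
\bibitem{bueno} O. Bueno, J. Cotrina, Y. Garc\'ia, Generalized ordinal Nash games: variational approach, arXiv:2301.12327.
\bibitem{cbr} Continuous best-response dynamics in concave games, preprint (2026), arXiv:2612.39751.
\bibitem{dfr} D. Drusvyatskiy, M. Fazel, L. J. Ratliff, Improved rates for derivative free gradient play in strongly monotone games, arXiv:2111.09456.
\bibitem{fp} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.
\bibitem{lubich} C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986) 704--719.
\bibitem{nemirovski} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229--251.
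\bibitem{ns} Yu. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst. 31 (2011) 1383--1396.
\bibitem{parise} F. Parise, A. Ozdaglar, A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis, arXiv:1712.08277.
\bibitem{rockafellar} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965) 520--534.
\bibitem{scheinberg} K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867.
\bibitem{shafer} W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. 2 (1975) 345--348.
\bibitem{sfj} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
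\bibitem{source} A. Sultana, S. Valecha, Projected solution for generalized Nash games with non-ordered preferences, arXiv:2305.07275.
\bibitem{sv} A. Sultana, S. Valecha, Variational reformulation of generalized Nash equilibrium problems with non-ordered preferences, arXiv:2302.08702.
\bibitem{tatarenko} T. Tatarenko, M. Kamgarpour, Learning Nash equilibria in monotone games, arXiv:1904.01882.
\bibitem{utkin} V. I. Utkin, Sliding Modes in Control and Optimization, Springer, 1992.
\bibitem{yano} S. Yano, Notes on Fourier analysis XXIX: an extrapolation theorem, J. Math. Soc. Japan 3 (1951) 296--305.
\bibitem{zames} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
\bibitem{zhangli} C. Zhang, T. Li, Comparisons are all you need for optimizing smooth functions, arXiv:2405.11454.
\end{thebibliography}
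\end{document}
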